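# Linear-quadratic control of the periodic wave equation with multiplicative white noise: sharp asymptotics for the Galerkin problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic linear-quadratic problem for the wave equation on the $d$-dimensional torus, $d\le 3$, with multiplicative space-time white noise of intensity $\gamma\neq0$. The control is distributed, the running cost penalizes displacement and control, and there is no terminal cost. The equation is discretized by the spectral Galerkin method with cutoff $\Lambda$. For finite-energy data with nonzero displacement we find the exact asymptotics of the optimal cost on $[0,T]$. For $d=2$ it is an explicit multiple of $(\Lambda\log\Lambda)^{\frac32(1-e^{-\kappa T})}$, where $\kappa=\gamma^2/(8\pi)$. As $\Lambda\to\infty$, the mean square of the optimal displacement then tends to zero at positive times before $t_*=\kappa^{-1}\log\frac{3+e^{\kappa T}}4$, and to infinity from $t_*$ on. For $d=3$ the cost has order $\Lambda^3$, but the mean square tends to zero at every positive time. For $d=1$ the cost converges, and its limit grows like $(\log T)^{3/2}$.

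## 1. Introduction

Let $D=(\mathbb R/2\pi\mathbb Z)^d$ with $1\le d\le3$, and let $T>0$. The functions
$$\phi_k(x)=(2\pi)^{-d/2}(\cos k\cdot x+\sin k\cdot x),\qquad k\in\mathbb Z^d,$$
form an orthonormal basis of $\mathbb L^2(D)$. Let $\Pi_\Lambda$ be the orthogonal projection onto $\mathbb V_\Lambda=\operatorname{span}\{\phi_k:|k|\le\Lambda\}$, and let $W=\sum_j\phi_jW_j$ with independent Brownian motions $W_j$. Problem $\mathbf{SLQ}_\Lambda$ asks for the adapted, square-integrable, $\mathbb V_\Lambda$-valued control that minimizes
$$J(X_1,U)=\frac12\,\mathbb E\int_0^T\big(\|X_1(t)\|^2+\alpha\|U(t)\|^2\big)\,dt\tag{1.1}$$
subject to
$$\begin{cases}dX_1=X_2\,dt,\\ dX_2=(\Delta X_1+U)\,dt+\gamma\,\Pi_\Lambda(X_1\,dW),\\ X_1(0)=\Pi_\Lambda X_{1,0},\quad X_2(0)=\Pi_\Lambda X_{2,0}.\end{cases}\tag{1.2}$$
Here $\|\cdot\|$ is the $\mathbb L^2(D)$-norm. We write $(X_1^*,X_2^*,U^*)$ for the optimal tuple and $V_\Lambda(T)$ for the optimal cost. Only the $W_j$ with $|j|\le2\Lambda$ enter (1.2), so the number $m$ of noise channels has order $\Lambda^d$.

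Chaudhary [4] proves convergence of a space-time discretization of such a problem for every fixed $m$. There the boundary conditions are of Dirichlet type and the multiplicative coefficients are constant in space. The theory is the same for $d=1,2,3$. The experiment in [4] uses ten oscillating additive noise profiles whose amplitudes do not decay, in effect a truncated white noise. This suggests a question:

*If the multiplicative noise also acts at every resolved scale, what does the optimal control cost, and does it keep the wave bounded as the resolution grows?*

We answer it for (1.1)–(1.2). The three dimensions behave differently, and the optimal displacement is unbounded in mean square only for $d=2$.

### 1.1. Previous works

In finite dimensions, Wonham [15] treated quadratic control with state-dependent noise, and Willems and Willems [14] studied stabilization under noise of arbitrary intensity. Riccati theory in Hilbert spaces with Hilbert–Schmidt noise coefficients is developed in [9, 11]. For numerical analysis with finitely many noise channels see [4, 13].

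The closest work on white noise is that of Hu and Tang [10]. They prove well-posedness of the Riccati equation under a smoothing condition on the semigroup, which covers the one-dimensional parabolic Anderson model. For the wave equation with $d\ge2$ the sum $\sum_{k\ne0}|k|^{-2}$ diverges, and this theory does not apply. Indeed, the untruncated equation then has no function-valued solution; see [7].

Without control, (1.2) is a truncation of the hyperbolic Anderson model. Its moments have been studied for several kinds of noise [2, 5, 6]. For the parabolic model in $d=2$, a nontrivial limit is obtained by letting the intensity vanish logarithmically [3]. Here the intensity is fixed. We know of no earlier asymptotic result for the controlled problem in the critical or supercritical dimension, or for its long-time cost in $d=1$.

Several of our tools are classical:

- Fourier diagonalization of translation-invariant control problems [1];
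- absorbing the Itô correction into the state weight [15];
- the initial layer of cheap control [12];
- renewal equations for second moments [6].

### 1.2. Our contributions in this paper

All results assume $\alpha>0$, $\gamma\ne0$ and finite-energy data with $X_{1,0}\ne0$.

1. **The cost in two dimensions.** We show that $V_\Lambda(T)\sim C(\Lambda\log\Lambda)^{\frac32(1-e^{-\kappa T})}$, with $\kappa=\gamma^2/(8\pi)$ and an explicit $C$ (Theorem 3.2). The exponent stays below $3/2$ for every horizon and every intensity.

2. **A blow-up time in two dimensions.** We find the exact asymptotics of $\mathbb E\|X_1^*(t)\|^2$ for each $t\in(0,T]$ (Theorem 4.3). The limit is $0$ for $t<t_*$ and $\infty$ for $t\ge t_*$, where
$$t_*=\frac1\kappa\log\frac{3+e^{\kappa T}}4 .\tag{1.3}$$
This time depends neither on $\alpha$ nor on the data. It tends to $T/4$ as $\gamma\to0$.

3. **Extinction in three dimensions.** Here $V_\Lambda(T)\sim C\Lambda^3$, with $C$ independent of $T$, and $\mathbb E\|X_1^*(t)\|^2\le C'e^{-c\Lambda t}$ (Theorem 5.1).

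4. **Infinite long-time cost in one dimension.** Here $V_\Lambda(T)$ converges to the optimal cost $V_\infty(T)$ of the untruncated equation, and $V_\infty(T)\sim C(\log T)^{3/2}$ (Theorem 5.2). Thus no control has finite cost on $[0,\infty)$, however weak the noise.

The noise acts on the control problem by replacing the weight $1/\alpha$ of the displacement with an effective weight $q$, which solves a scalar equation. Since $q$ is monotone, the oscillations of each mode can be averaged with explicit errors (Lemma 2.1). The derivative of $q$ solves the adjoint of the renewal equation for $\mathbb E\|X_1^*\|^2$. This gives a conservation law (Proposition 2.6), from which the blow-up time follows.

## 2. Preliminary results and the effective weight

### 2.1. Notation and assumptions on data

**Assumption A.** $\alpha>0$ and $\gamma\in\mathbb R\setminus\{0\}$. The data $X_{1,0}\in\mathbb H^1(D)\setminus\{0\}$ and $X_{2,0}\in\mathbb L^2(D)$ are deterministic and independent of $\Lambda$ and $T$.

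This assumption holds throughout. We set
$$w=1/\alpha,\qquad g=\gamma^2(2\pi)^{-d},\qquad \xi_k=\big(\langle X_{1,0},\phi_k\rangle,\langle X_{2,0},\phi_k\rangle\big)^\top .$$
The relation $a\sim b$ means $a/b\to1$. The constants $c,C>0$ do not depend on $\Lambda$, and $\Lambda$ is taken large whenever needed.

Since $\phi_k^2+\phi_{-k}^2=2(2\pi)^{-d}$, every function $a\ge0$ and every $v\in\mathbb L^2(D)$ satisfy
$$\gamma^2\sum_k a(|k|)\,\|v\phi_k\|^2=g\,\|v\|^2\sum_k a(|k|).\tag{2.1}$$
For $d=1$ this shows that multiplication by $v$ is Hilbert–Schmidt from $\mathbb L^2$ to $\mathbb H^{-1}$. Hence (1.2) with $\Lambda=\infty$ has a unique mild solution in $\mathbb L^2\times\mathbb H^{-1}$; see [8]. We therefore allow $\Lambda=\infty$ when $d=1$.

### 2.2. Preliminary results for a single mode

A *weight* is a continuous, positive, nondecreasing function $q$ on $[0,\infty)$. Its argument $s$ is the time to go. For $\omega\ge0$ let $P=P_\omega[q]=\begin{pmatrix}p&b\\b&r\end{pmatrix}$ solve
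$$p'=q-2\omega^2b-b^2,\qquad b'=p-\omega^2r-br,\qquad r'=2b-r^2,\qquad P(0)=0.\tag{2.2}$$

We recall the following facts from deterministic theory [12, Chapter 3]. The solution is global, and
$$\xi^\top P(s)\xi=\min\Big\{\int_0^s\big(q(s-t)x^2+u^2\big)dt:\ \ddot x+\omega^2x=u,\ (x,\dot x)(0)=\xi\Big\}.\tag{2.3}$$
The minimizer is $u=-b(s-t)x-r(s-t)\dot x$. By (2.3), $P$ is monotone in $q$.

For a constant weight $\zeta$, the matrix $P_\omega[\zeta](s)$ increases, as $s\to\infty$, to the positive definite matrix $\bar P(\omega,\zeta)$ with entries
$$\bar b=\sqrt{\omega^4+\zeta}-\omega^2,\qquad \bar r=\sqrt{2\bar b},\qquad \bar p=\bar r\sqrt{\omega^4+\zeta}.\tag{2.4}$$
By Dini's theorem the convergence is locally uniform in $(\omega,\zeta)$. Finally, for $a>0$ and $\hat q=a^{-4}q(\cdot/a)$,
$$(p,b,r)_\omega[q](s)=(a^3p,\,a^2b,\,ar)_{\omega/a}[\hat q](as).\tag{2.5}$$

The next three lemmas are proved in Appendix A.

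**Lemma 2.1 (Averaging).** *Let $q$ be a weight and $M(s)=\int_0^sq$. Then $P'\ge0$, $P(s)\le\bar P(\omega,q(s))$, and*
$$r^2\le2b\le\min(2\sqrt q,\ q/\omega^2),\qquad 0\le r\le M\min(s^2,\omega^{-2}).\tag{2.6}$$
*If $\omega^4\ge q(s)$ and $0\le s_1\le s$, then*
$$\Big|2r(s)-2r(s_1)+\int_{s_1}^sr^2-\frac1{\omega^2}\int_{s_1}^sq\Big|\le\frac{2q(s)}{\omega^3}+\frac{q(s)}{4\omega^6}\int_{s_1}^sq .\tag{2.7}$$

In forward time we write $Q(t)=q(T-t)$ and $\nu_t=Q(t)^{1/4}$. The closed-loop equation is
$$\ddot x+\omega^2x=u,\qquad u=-b(T-t)x-r(T-t)\dot x.\tag{2.8}$$
With $z=(x,\dot x)^\top$, its remaining cost is
$$\mathcal C(t)=z(t)^\top P(T-t)z(t)=\int_t^T(Qx^2+u^2).$$
Let $G_\omega(\cdot,t')$ be the solution of (2.8) with $z(t')=(0,1)^\top$.

**Lemma 2.2 (Trajectories).** *Let $q$ be a weight and $0\le t'\le t\le T$. The constants $C$ below are absolute.*

*(a) If $\ddot x+\omega^2x=u$ on an interval $I$ of length $\delta$, then at either endpoint*
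$$x^2\le C\delta^3\int_I(\delta^{-4}x^2+u^2).$$
*If $\omega\delta\le1$, the same bound holds for $\delta^2\dot x^2$.*

*(b) $G_\omega(t,t')^2\le C\nu_{t'}/\nu_t^3$ for every $\omega\ge0$.*

*(c) Let $\omega\ge\nu_{t'}$ and $R=\int_{T-t}^{T-t'}r$. Every solution of (2.8) satisfies*
$$|x(t)|\le Ce^{-R/4}\big(|x(t')|+|\dot x(t')|/\omega\big).$$
*Moreover,*
$$|\omega G_\omega(t,t')-\sin\omega(t-t')|\le C\big(R+\nu_{t'}^2/\omega^2\big).$$

**Lemma 2.3 (Frozen weight).** *Consider a sequence of weights and horizons such that*
$$\nu_0T\to\infty,\qquad Q(\tau/\nu_0)/Q(0)\to1\quad\text{for every }\tau>0.\tag{2.9}$$
*Then, uniformly for bounded $\tau\geq0$ and bounded $\omega/\nu_0$,*
$$(\nu_0^{-3}p,\ \nu_0^{-2}b,\ \nu_0^{-1}r)_\omega(T-\tau/\nu_0)-(\bar p,\bar b,\bar r)(\omega/\nu_0,1)\to0 .$$

### 2.3. Reduction to a scalar equation

We abbreviate $P_k=P_{|k|}[q]$ and $G_k=G_{|k|}$. Sums over $k$ are restricted to $|k|\le\Lambda$. The $\phi_k$-coefficients of the state and the control are $Z_k=(X_{1,k},X_{2,k})^\top$ and $U_k$.

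**Proposition 2.4 (Effective weight).** *There is a $C^1$ weight $q=q_\Lambda$ such that*
$$q=w+g\sum_k r_{|k|}[q].\tag{2.10}$$
*The unique optimal control is $U_k^*=-b_k(T-t)X_{1,k}^*-r_k(T-t)X_{2,k}^*$, and*
$$\mathcal E(t):=\mathbb E\int_t^T\big(w\|X_1^*\|^2+\|U^*\|^2\big)=\sum_k\mathbb E\big[Z_k^*(t)^\top P_k(T-t)Z_k^*(t)\big].\tag{2.11}$$
*In particular $V_\Lambda(T)=\frac\alpha2\sum_k\xi_k^\top P_k(T)\xi_k$. If $d=1$, then $q_\Lambda\uparrow q_\infty$ locally uniformly.*

*Proof.* **Step 1.** Let $\Lambda<\infty$, and iterate the right side of (2.10) starting from $q^0=w$. The iterates are weights by Lemma 2.1. They increase with $n$ and with $\Lambda$.

On $[0,S]$, (2.6) gives $q^{n+1}(s)\le w+C_S\int_0^sq^n$, so the iterates are bounded. They are uniformly Lipschitz there, because $0\le r'\le2b$. Hence they converge locally uniformly to a solution of (2.10).

For $d=1$ these bounds do not depend on $\Lambda$, so $q_\infty=\lim q_\Lambda$ solves (2.10) with $\Lambda=\infty$. In all cases $\sum_kr_k'$ converges locally uniformly, and so $q\in C^1$.

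**Step 2.** For any admissible $U$, Itô's formula and (2.2) give
$$\mathbb E\int_t^T(QX_{1,k}^2+U_k^2)=\mathbb E\big[Z_k(t)^\top P_k(T-t)Z_k(t)\big]+\mathbb E\int_t^T\Big((U_k+b_kX_{1,k}+r_kX_{2,k})^2+\gamma^2r_k\|X_1\phi_k\|^2\Big),$$
where the coefficients are evaluated at the time to go. We sum over $k$. By (2.1) and (2.10), the last terms add up to $(Q-w)\|X_1\|^2$. Therefore
$$\tfrac2\alpha J=\sum_k\xi_k^\top P_k(T)\xi_k+\sum_k\mathbb E\int_0^T(U_k+b_kX_{1,k}+r_kX_{2,k})^2 .$$
The feedback is admissible also for $\Lambda=\infty$, since by (2.6) it is bounded from $\mathbb L^2\times\mathbb H^{-1}$ to $\mathbb L^2$. This proves optimality, uniqueness and (2.11). ∎

From now on $q$ denotes this weight.

**Corollary 2.5.** *Along any sequence of problems with $\Lambda\to\infty$ (or $\Lambda=\infty$), $\nu_0\to\infty$ and (2.9),*
$$V_\Lambda(T)\sim\frac\alpha{\sqrt2}\,\|X_{1,0}\|^2\,q(T)^{3/4}.$$

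*Proof.* Since $\bar p(0,1)=\sqrt2$, Lemma 2.3 gives $\nu_0^{-3}\xi_k^\top P_k(T)\xi_k\to\sqrt2\,\xi_{k,1}^2$ for each $k$. By Lemma 2.1 and (2.4),
$$p_k(T)\le\sqrt2\nu_0^3+\nu_0^2|k|,\qquad r_k(T)\le\sqrt2\nu_0 .$$
Dominated convergence now applies by Assumption A. ∎

### 2.4. The second moment of the optimal state

Let $x_k$ solve (2.8) with $\omega=|k|$ and initial value $\xi_k$. Define
$$N(t)=\mathbb E\|X_1^*(t)\|^2,\qquad N^0(t)=\sum_kx_k(t)^2,\qquad K(t,t')=g\sum_kG_k(t,t')^2 .$$
Let $\psi=-\dot Q\ge0$ and $\mu=\psi\,dt+w\delta_T$, so that $\mu([t,T])=Q(t)$. For $t'\le t$ put
$$F(t,t')=\int_{[t,T]}K(t'',t')\,\mu(dt''),\qquad H=\int_{[0,T]}N^0\,d\mu .$$

**Proposition 2.6 (Conservation law).** *Let $\Lambda<\infty$. For $0\le t\le T$ we have $\psi(t)=F(t,t)$, and*
$$N(t)=N^0(t)+\int_0^tK(t,t')N(t')\,dt',\tag{2.12}$$
$$H=\int_{[t,T]}N^0\,d\mu+\int_0^tF(t,t')N(t')\,dt'.\tag{2.13}$$
*In particular $N(T)=H/w$.*

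*Proof.* Variation of constants gives
$$X_{1,k}^*(t)=x_k(t)+\gamma\int_0^tG_k(t,t')\,\langle X_1^*(t')\phi_k,dW(t')\rangle .$$
The Itô isometry and (2.1) yield (2.12).

Differentiating (2.2) shows that, along (2.8),
$$\frac d{dt}\big(z^\top P'(T-t)z\big)=-\psi x^2,\qquad P'(0)=\operatorname{diag}(w,0).$$
Hence $r_k'(T-t')=\int_{[t',T]}G_k(t,t')^2\,\mu(dt)$. Summing over $k$ and using (2.10) gives $\psi(t')=F(t',t')$.

Now integrate (2.12) against $\mu$ over $[0,t)$. By Fubini's theorem,
$$\int_0^tN\psi=\int_{[0,t)}N^0\,d\mu+\int_0^tN(t')\big(\psi(t')-F(t,t')\big)dt',$$
which is (2.13). At $t=T$, the right side of (2.13) is $w$ times that of (2.12). ∎

## 3. The optimal cost in two dimensions

In this section and the next, $d=2$, the horizon $T$ is fixed, and
$$L=\log\Lambda,\qquad \kappa=\frac{\pi g}2=\frac{\gamma^2}{8\pi}.$$
Let $f(z)=zI_1(z)/I_0(z)$, where $I_0,I_1$ are the modified Bessel functions. Then $zf'=z^2-f^2$ and $0\le f\le\min(z,z^2/2)$, and $f=z^2/2+O(z^4)$ near $0$. We define the absolute constants
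$$c_0=\int_0^\infty\Big(\frac{2f(z)}{z^2}-\mathbf 1_{\{z<1\}}\Big)\frac{dz}z,\qquad c_*=2e^{c_0+1/2},$$
and the function
$$\mathfrak q_\Lambda(s)=e^{-2\kappa s}\,\alpha^{-e^{-\kappa s}}\,\big(c_*\kappa\,\Lambda\log\Lambda\big)^{2(1-e^{-\kappa s})}.\tag{3.1}$$

**Proposition 3.1.** *As $\Lambda\to\infty$, $q(s)\sim\mathfrak q_\Lambda(s)$ uniformly in $s\in[0,T]$.*

*Proof.* We use the lattice estimates
$$\sum_{a<|k|\le a'}|k|^{-2}=2\pi\log\frac{a'}a+O(a^{-1}),\qquad\sum_{|k|>a}|k|^{-n}=O(a^{2-n})\quad(n>2),$$
valid for $1\le a\le a'$. From (2.6) and $q\ge w$ we get
$$\sum_{|k|\le a}r_k\le C\min(M\log a,\ a\sqrt q),\qquad a\ge2.\tag{3.2}$$
Next take $s_1=0$ in (2.7), and use $r\le M/\omega^2$ and $M\le Tq$. For $\max(1,q^{1/4})\le a\le\Lambda$ this gives
$$g\sum_{a<|k|\le\Lambda}r_k=2\kappa M\log\frac\Lambda a+O\Big(\frac qa+\frac{qM}{a^4}+\frac1{a^2}\int_0^sM^2\Big).\tag{3.3}$$
We work with
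$$\bar M=M+\frac w{2\kappa L},\qquad y=\log\bar M,\qquad\theta=y'=\frac q{\bar M}.$$

**Step 1: the leading order.** Let $\delta=e^{-\kappa T}$. Let $[0,s^\dagger]$ be the largest subinterval of $[0,T]$ on which $q\le\Lambda^{2-\delta}$. On this interval put
$$a_-=\max(L^2,\ \sqrt q/L^2),\qquad a_+=L^2\max(1,\sqrt q).\tag{3.4}$$
Then $q^{1/4}\le a_-\le a_+\le\Lambda$ and $\log a_\pm=\frac12\log q+O(\log L)$.

We split the sum in (2.10) at these frequencies. By (3.2), the modes below $a_-$ contribute $O(M\log L+q/L^2)$. By (2.6), those between $a_-$ and $a_+$ contribute $O(M\log L)$. Applying (3.3) with $a=a_+$ to the rest, we obtain
$$q=w+2\kappa M\big(L-\tfrac12\log q\big)+O(M\log L+q/L^2).$$

By (3.2) with $a=\Lambda$ we have $q\le CL\bar M$. Thus $q/L^2$ and $(\bar M-M)|\log q|\le Cq/L$ are both $O(\bar M)$. Dividing by $\bar M$ gives
$$\theta=2\kappa L-\kappa\log q+O(\log L).\tag{3.5}$$

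It follows that $cL\le\theta\le CL$ and $\log q=y+O(\log L)$. Hence $y'=2\kappa L-\kappa y+O(\log L)$, with $y(0)=O(\log L)$. Integration yields
$$\log q=2L(1-e^{-\kappa s})+O(\log L),\qquad\theta=2\kappa Le^{-\kappa s}+O(\log L).\tag{3.6}$$
In particular $q(s^\dagger)<\Lambda^{2-\delta}$ for large $\Lambda$, so $s^\dagger=T$.

Since $q=\theta e^y$, (3.6) also gives
$$ce^{cL(s'-s)}\le\frac{q(s')}{q(s)}\le Ce^{CL(s'-s)}\quad(s\le s'),\qquad\frac{q(s+\tau/\theta(s))}{q(s)}\to e^\tau .\tag{3.7}$$
The limit is uniform for bounded $\tau$ and arguments in $[0,T]$. Both statements hold for $\bar M$ as well.

**Step 2: the transition frequencies.** Let $s\ge L^{-1/2}$. In Steps 2 and 3 all limits are uniform in such $s$, and $q,\theta,\bar M$ without argument are evaluated at $s$. Put $\omega_c=\sqrt q/\theta$, so that
$$\bar M=\theta\omega_c^2=\omega_c\sqrt q .$$
By (3.7), $q\ge ce^{c\sqrt L}$. Hence $\omega_c/q^{1/4}\to\infty$, $\omega_c/L\to\infty$ and $\bar M\to\infty$, while $\omega_c/\Lambda\to0$.

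Fix $A>1$, and let $\omega=\omega_c/z$ with $z\in[1/A,A]$. Extend $r$ and $M$ by zero to negative times, and set
$$\rho(\tau)=\theta^{-1}r_\omega(s+\tau/\theta),\qquad\tau\le0.$$
By (2.6) and (3.7), $0\le\rho\le Cz^2e^{c\tau}$. By (2.7) and (3.7), uniformly in $\tau\le0$,
$$2\rho(\tau)+\int_{-\infty}^\tau\rho^2=z^2\frac{M(s+\tau/\theta)}{\bar M}+O_A\Big(\frac\theta\omega+\frac q{\omega^4}\Big)=z^2e^\tau+o(1).$$

The function $\rho_*(\tau)=f(ze^{\tau/2})$ solves the same equation without the error. Since $\rho+\rho_*$ has bounded integral on $(-\infty,0]$, Gronwall's inequality gives $\rho-\rho_*\to0$ uniformly. Thus
$$r_\omega(s)=\theta\,\big(f(\omega_c/\omega)+o(1)\big).$$

**Step 3: the constant term.** By Step 2 and a Riemann sum,
$$g\sum_{\omega_c/A<|k|\le A\omega_c}r_k=2\kappa\bar M\Big(\int_{1/A}^A\frac{2f(z)}{z^3}\,dz+o(1)\Big).$$
By (3.2), the lower modes contribute $O(\bar M/A)$.

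For the higher modes we use (3.3) with $a=A\omega_c$. Here $\int_0^sM^2\le C\bar M^2/\theta=C\bar M\omega_c^2$ and $L(\bar M-M)=o(\bar M)$. Their contribution is therefore
$$2\kappa\bar M\Big(\log\frac\Lambda{A\omega_c}+O(A^{-2})+o(1)\Big).$$
We insert these three estimates in (2.10) and let first $\Lambda$, then $A$, tend to infinity. This gives
$$\theta=2\kappa\big(\log(\Lambda/\omega_c)+c_0\big)+o(1).\tag{3.8}$$

**Step 4: integration.** Put $\ell=\log(2\kappa L)$ and $Y=y+\ell-\kappa s$. By (3.6), $\log\theta=\ell-\kappa s+o(1)$ on $[0,T]$. Hence
$$Y=\log q+o(1),\qquad Y(0)=\log w,\qquad\log\omega_c=\tfrac12Y-\ell+\kappa s+o(1).$$
With $B=2L+2\ell+2c_0+1$ we obtain
$$Y'=-\kappa Y+\kappa(B-2-2\kappa s)+\varepsilon(s).$$
By (3.8), $\varepsilon=o(1)$ on $[L^{-1/2},T]$. By (3.5), $\varepsilon=O(\log L)$ on $[0,L^{-1/2}]$. So $\int_0^T|\varepsilon|\to0$, and
$$Y(s)=B(1-e^{-\kappa s})-2\kappa s+e^{-\kappa s}\log w+o(1)=\log\mathfrak q_\Lambda(s)+o(1).\qquad∎$$

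**Theorem 3.2 (Optimal cost, $d=2$).** *Let Assumption A hold, let $d=2$ and fix $T>0$. As $\Lambda\to\infty$, the optimal cost of (1.1)–(1.2) satisfies*
$$V_\Lambda(T)\sim\frac{\|X_{1,0}\|^2}{\sqrt2}\;e^{-\frac32\kappa T}\,\alpha^{1-\frac34e^{-\kappa T}}\,\big(c_*\kappa\,\Lambda\log\Lambda\big)^{\frac32(1-e^{-\kappa T})}.$$

*Proof.* By (3.6), $\nu_0\ge\Lambda^c$. So (2.9) follows from (3.7), and we apply Corollary 2.5 and Proposition 3.1. ∎

## 4. The optimal state in two dimensions

We put $\Theta(t)=\theta(T-t)$ and estimate the ingredients of (2.12) and (2.13) in turn.

**Lemma 4.1 (The mean).** *On $[0,T]$,*
$$N^0(t)\le C\big(e^{-c\nu_0t}+\nu_0^{-2}\big).$$
*Moreover, $N^0(\tau/\nu_0)\to\|X_{1,0}\|^2\chi(\tau)^2$ for each $\tau\ge0$, where*
$$\chi''+\sqrt2\chi'+\chi=0,\qquad\chi(0)=1,\qquad\chi'(0)=0.$$

*Proof.* By Lemma 2.2(c) and Assumption A, the modes with $|k|>\nu_0$ contribute $O(\nu_0^{-2})$.

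Let $|k|\le\nu_0$. By (3.7), $Q\ge c\nu_0^4$ on $[0,2/L]$. For $t\le1/L$, Lemma 2.1 and Lemma 2.2(a) with $\delta=1/\nu_0$ give
$$c\,\mathcal C(t)\le\nu_0^3x_k(t)^2+\nu_0\dot x_k(t)^2\le C\big(\mathcal C(t)-\mathcal C(t+1/\nu_0)\big).$$
By iteration, all three expressions are at most $C\nu_0^3e^{-c\nu_0t}|\xi_k|^2$.

For $t\ge1/L$, Duhamel's formula started at time $1/L$ gives
$$x_k(t)^2\le C\big(x_k^2+\dot x_k^2+\mathcal C\big)(1/L)\le C\nu_0^3e^{-c\nu_0/L}|\xi_k|^2\le C\nu_0^{-2}|\xi_k|^2.$$
This proves the bound on $N^0$.

By Lemma 2.3, $x_k(\tau/\nu_0)\to\xi_{k,1}\chi(\tau)$ for each $k$. The bounds above allow dominated convergence in $k$. ∎

**Lemma 4.2 (The kernels).** *For $0\le t'\le t\le T$,*
$$K(t,t')+\frac{F(t,t')}{Q(t)}\le CL\Big(\frac{Q(t')}{Q(t)}\Big)^{3/4}.\tag{4.1}$$
*For fixed $A>1$ and $T_1<T$, the following hold uniformly:*
$$K(t,t')\sim\Theta(t)\qquad\text{if }1/A\le L(t-t')\le A,\tag{4.2}$$
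$$F(t,t')\sim\Theta(t)Q(t)\qquad\text{if }0\le L(t-t')\le A\text{ and }t\le T_1.\tag{4.3}$$

*Proof.* **Step 1: proof of (4.1).** There are at most $C\nu_{t'}^2$ modes with $|k|\le\nu_{t'}$. By Lemma 2.2(b), they contribute at most $C(\nu_{t'}/\nu_t)^3$ to $K$. For all other modes, Lemma 2.2(c) gives $G_k^2\le C|k|^{-2}$. This proves the bound for $K$.

The bound for $F$ follows because $\int_{[t,T]}Q^{-3/4}d\mu\le4Q(t)^{1/4}$. In particular $\psi\le CLQ$.

**Step 2: proof of (4.2).** Take $a_\pm$ from (3.4) at $s=T-t'$. By Step 1 and (3.7), the modes with $|k|\le\max(\nu_{t'},L^2)$ or $a_-<|k|\le a_+$ contribute $O_A(\log L)$.

The remaining modes below $a_-$ satisfy $\nu_{t'}<\omega=|k|\le\sqrt{Q(t')}/L^2$. For them, (2.6) and (2.7) give
$$\frac{\sqrt{Q(t')}}\omega\,R\ \ge\int_{T-t}^{T-t'}r^2\ \ge\ \frac{3(t-t')Q(t)}{4\omega^2}-\frac{4\sqrt{Q(t')}}\omega .$$
Hence $R\ge c_AL-4$. By Lemma 2.2(c), these modes contribute $o(1)$.

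For $|k|>a_+$ we have $R+\nu_{t'}^2/|k|^2\le CL^{-2}$. By Lemma 2.2(c), these modes contribute
$$g\sum_{a_+<|k|\le\Lambda}\frac{\sin^2(|k|(t-t'))}{|k|^2}+o(1)=2\kappa\log\frac\Lambda{a_+}+O_A(1).$$
Indeed, the summand has gradient $O(|k|^{-3}+(t-t')|k|^{-2})$, so the sum differs from the corresponding integral by $O_A(1)$. The oscillating part of that integral is bounded because $a_+(t-t')\ge1$.

By (3.5), the total is $\Theta(t')+O_A(\log L)$. Together with (3.6), this proves (4.2).

**Step 3: proof of (4.3).** For $B>1$, split $[t,T]$ at $t+1/(BL)$ and $t+B/L$. By Step 1 and (3.7), the two outer pieces contribute at most $C_ALQ(t)(B^{-1}+e^{-cB})$ to $F$. The middle piece has $\mu$-measure $Q(t)(1+O(1/B))$, and (4.2) applies on it. We let $\Lambda\to\infty$ and then $B\to\infty$. ∎

**Theorem 4.3 (Optimal state, $d=2$).** *Let Assumption A hold, let $d=2$ and fix $0<t\le T$. As $\Lambda\to\infty$, the optimal state of (1.1)–(1.2) satisfies*
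$$\mathbb E\|X_1^*(t)\|^2\sim\frac{3\kappa e^{-\kappa T}}{\sqrt2}\,\|X_{1,0}\|^2\,\log\Lambda\ \frac{\mathfrak q_\Lambda(T)^{3/4}}{\mathfrak q_\Lambda(T-t)},\tag{4.4}$$
*with $\mathfrak q_\Lambda$ from (3.1). In particular, with $t_*\in(T/4,T)$ from (1.3),*
$$\lim_{\Lambda\to\infty}\mathbb E\|X_1^*(t)\|^2=\begin{cases}0,&0<t<t_*,\\ \infty,&t_*\le t\le T.\end{cases}$$

*Proof.* **Step 1: the conserved quantity.** On $[0,A/\nu_0]$ we have $\psi\sim\Theta(0)\nu_0^4$ uniformly, by (4.3) and (3.7). By Lemma 4.1 and $\psi\le CL\nu_0^4$, the rest of $[0,T]$ contributes at most $CL\nu_0^3e^{-cA}+C\nu_0^2$ to $H$. Since $\int_0^\infty\chi^2=3\sqrt2/4$, we get
$$H\sim\frac{3\sqrt2}4\,\Theta(0)\,\nu_0^3\,\|X_{1,0}\|^2\sim\frac{3\kappa e^{-\kappa T}}{\sqrt2}\,\|X_{1,0}\|^2\,L\,q(T)^{3/4}.\tag{4.5}$$

By Proposition 3.1, it remains to show that $N(t)\sim H/Q(t)$. For $t=T$ this is an identity, by Proposition 2.6. So let $t<T$.

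**Step 2: upper bounds.** Let $t_1\le t$. All terms in (2.13) are nonnegative, so (4.3) implies
$$\int_{(t_1-1/L)_+}^{t_1}N\le\frac{CH}{LQ(t_1)} .$$
We apply this at the times $t_1-n/L$ and sum a geometric series, using (3.7). For $A\ge0$ the result is
$$L\int_0^{(t_1-A/L)_+}\Big(\frac{Q(t')}{Q(t_1)}\Big)^{3/4}N(t')\,dt'\le Ce^{-cA}\frac H{Q(t_1)} .\tag{4.6}$$

On $[t/2,T]$, Lemma 4.1 and (4.5) give
$$N^0\le C\nu_0^{-2}=o\big(H/Q(0)\big).\tag{4.7}$$
Combining (2.12), (4.1), (4.6) with $A=0$, and (4.7), we find $N\le CH/Q$ on $[t/2,t]$.

**Step 3: comparison of the two identities.** Consider (2.12), and (2.13) divided by $Q(t)$. In both, the term with $N^0$ is $o(H/Q(t))$ by (4.7). In both, the ranges $t-t'>A/L$ and $t-t'<1/(AL)$ contribute $O(A^{-1})H/Q(t)$, by (4.1) and Step 2. On the remaining range, both kernels are asymptotic to $\Theta(t)$.

Thus $N(t)$ and $H/Q(t)$ each have the form
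$$(1+o(1))\,\Theta(t)\int_{t-A/L}^{t-1/(AL)}N+\big(O(A^{-1})+o(1)\big)\frac H{Q(t)} .$$
Letting $\Lambda\to\infty$ and then $A\to\infty$ proves (4.4).

**Step 4: the threshold.** The right side of (4.4) is a positive constant times $L(\Lambda L)^{\eta(t)}$, where
$$\eta(t)=\tfrac32(1-e^{-\kappa T})-2(1-e^{-\kappa(T-t)})=2e^{-\kappa T}\big(e^{\kappa t}-e^{\kappa t_*}\big).$$
This gives the two limits. Strict convexity of the exponential gives $t_*>T/4$. ∎

**Remark 4.4.** The proof shows where $t_*$ comes from. The controller removes the initial displacement within a time of order $q(T)^{-1/4}$. During that time the noise deposits a mean square of order $L\,q(T)^{-1/4}$ at frequencies too high to be damped. This residue is then amplified by the factor $q(T)/q(T-t)$. So the state is small until $\log q$ has lost one quarter of its initial value.

## 5. Dimensions three and one

### 5.1. Three dimensions

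By (2.4), $\bar r(\omega,\zeta)/\zeta$ decreases strictly from $\infty$ to $0$ as $\zeta$ runs through $(0,\infty)$. Hence there is exactly one $\zeta_*>0$ with
$$\zeta_*=\Phi(\zeta_*),\qquad\Phi(\zeta):=\frac{\gamma^2}{2\pi^2}\int_0^1\sqrt{2\big(\sqrt{\omega^4+\zeta}-\omega^2\big)}\;\omega^2\,d\omega .$$

**Theorem 5.1 ($d=3$).** *Let Assumption A hold, let $d=3$ and fix $T>0$. For problem (1.1)–(1.2), as $\Lambda\to\infty$,*
$$V_\Lambda(T)\sim\frac\alpha{\sqrt2}\,\zeta_*^{3/4}\,\|X_{1,0}\|^2\,\Lambda^3 .$$
*For all large $\Lambda$ and all $t\in[0,T]$ we have $\mathbb E\|X_1^*(t)\|^2\le Ce^{-c\Lambda t}$.*

*Proof.* **Step 1: the weight.** Fix $0<\zeta_1<\zeta_*<\zeta_2$. Suppose that $q(s)=\zeta_2\Lambda^4$ for some $s$. Then (2.10) and Lemma 2.1 give
$$\zeta_2\le w\Lambda^{-4}+g\Lambda^{-3}\sum_k\bar r(|k|/\Lambda,\zeta_2)=\Phi(\zeta_2)+o(1).$$
This is false for large $\Lambda$. By continuity, $q<\zeta_2\Lambda^4$ everywhere.

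Since $\Phi(\zeta_1)>\zeta_1$, there are $A,\delta>0$ such that, for large $\Lambda$,
$$g\Lambda^{-3}\sum_kr_{|k|/\Lambda}[\zeta_1](A)\ge(1+\delta)\zeta_1 .$$
Let $\zeta=\min(q(s)\Lambda^{-4},\zeta_1)$. By (2.3) and (2.5),
$$r_k(s+A/\Lambda)\ge\Lambda\,r_{|k|/\Lambda}[\zeta](A)\ge\Lambda\,\frac\zeta{\zeta_1}\,r_{|k|/\Lambda}[\zeta_1](A).$$
Hence $q(s+A/\Lambda)\ge(1+\delta)\min(q(s),\zeta_1\Lambda^4)$. By iteration, $q(s)\ge\zeta_1\Lambda^4$ for $s\ge C\Lambda^{-1}\log\Lambda$.

So $q/\Lambda^4\to\zeta_*$ uniformly on $[T/4,T]$. Corollary 2.5 gives the asymptotics of the cost.

**Step 2: the control observes each mode.** We claim that, for $t\le T/2$ and $\omega\le\Lambda$, every solution of (2.8) satisfies
$$\int_t^{t+1/\Lambda}u^2\ge c\,\mathcal C(t),\qquad\mathcal C(t)\ge c\big(\Lambda^3x(t)^2+\Lambda\dot x(t)^2\big).\tag{5.1}$$

Rescale by (2.5) with $a=\Lambda$. By Step 1 and Lemma 2.3, applied with horizon $T-t$, the rescaled matrices converge uniformly to $\bar P(\hat\omega,\zeta_*)$, where $\hat\omega=\omega/\Lambda\in[0,1]$. This gives the second inequality.

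By compactness, the first one follows if $\int_0^1u^2>0$ for each nonzero solution of the limiting closed-loop equation. If $u\equiv0$, then $\dot x=-(\bar b/\bar r)x$ and $\ddot x=-\hat\omega^2x$. Since $\bar b>0$, this forces $x\equiv0$. The claim follows.

**Step 3: decay.** On $[t,T]$, the process $\mathbb E[Z_k^*(\cdot)\mid\mathcal F_t]$ solves (2.8) with control $\mathbb E[U_k^*(\cdot)\mid\mathcal F_t]$. This conditioning is the one behind the artificial iterates of [4]. By Jensen's inequality, (2.11) and (5.1),
$$\mathcal E(t)-\mathcal E(t+1/\Lambda)\ge c\,\mathcal E(t),\qquad t\le T/2 .$$
So $\mathcal E(t)\le C\Lambda^3e^{-c\Lambda t}$ on $[0,T/2]$, and (5.1) gives the bound for $N$ there.

For $t\ge T/2$ we use Duhamel's formula with the free wave propagator, together with (2.1):
$$N(t)\le C\Big(N(\tfrac T2)+\mathbb E\|X_2^*(\tfrac T2)\|^2+\mathbb E\int_{T/2}^T\|U^*\|^2+\Lambda^3\int_{T/2}^TN\Big)\le C\Lambda^3\mathcal E(\tfrac T2).$$
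This proves the bound, with a smaller $c$. ∎

### 5.2. One dimension

**Theorem 5.2 ($d=1$).** *Let Assumption A hold and let $d=1$. For problem (1.1)–(1.2) with fixed $T$, we have $V_\Lambda(T)\uparrow V_\infty(T)<\infty$, and $\mathbb E\|X_1^*(t)\|^2$ is bounded uniformly in $\Lambda$ and $t\le T$. As $T\to\infty$,*
$$V_\infty(T)\sim\frac\alpha{\sqrt2}\,\|X_{1,0}\|^2\Big(\frac{\gamma^2}\pi\log T\Big)^{3/2}.$$
*In particular, for $\Lambda=\infty$, every adapted, locally square-integrable control has $\mathbb E\int_0^\infty(\|X_1\|^2+\|U\|^2)\,dt=\infty$.*

*Proof.* The convergence follows from Proposition 2.4. The bound on the state follows from Duhamel's formula, because the optimal costs are bounded and $\sum_k\min(T^2,k^{-2})<\infty$.

Now let $\Lambda=\infty$, and note that $2g=\gamma^2/\pi$. By Corollary 2.5, it suffices to prove that $q(s)\sim(2g\log s)^2$ as $s\to\infty$. The constants below do not depend on $s$.

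**Step 1: upper bound.** By (2.6), for large $s$,
$$q\le w+g\sqrt2\,q^{1/4}+2g\sum_{k\ge1}\min\Big(\frac{\sqrt q}k,\frac{sq}{k^2}\Big)\le2g\sqrt q\,\big(\log(s\sqrt q)+C\big).$$
Hence $\sqrt q\le(2g+o(1))\log s$.

**Step 2: lower bound.** Put $\zeta=q(s)$ and $\rho_k=r_k[\zeta](s)$. By (2.3), $r_k[q](2s)\ge\rho_k$.

Let $\log s\le k\le s/\log s$. By Step 1, $\zeta/k^4\to0$. We apply (2.7) to the constant weight $\zeta$, and use that $r$ is nondecreasing and at most $\sqrt\zeta/k$. This gives
$$\frac{k^2\rho_k^2}\zeta\ge1-\frac{4k}{s\sqrt\zeta}-\frac\zeta{4k^4}=1-o(1).$$
Summing over $\pm k$, we get $q(2s)\ge(2g-o(1))\sqrt{q(s)}\,\log s$.

So $v(s)=\log\big(q(s)/(2g\log s)^2\big)$ satisfies $v(2s)\ge\frac12v(s)-o(1)$. Since $v$ is locally bounded, iteration gives $\liminf_{s\to\infty}v(s)\ge0$. ∎

**Remark 5.3.** No fixed Galerkin problem shows this divergence. For $\Lambda<\infty$, (2.6) gives $q\le w+C_\Lambda q^{1/4}$, so $\sup_TV_\Lambda(T)<\infty$. The cost is also bounded in $T$ when $\gamma=0$ and $\Lambda=\infty$, by (2.4).

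**Remark 5.4 (Affine noise and a target).** As in [4], replace $X_1$ in (1.1) by $X_1-\widetilde X$, and the noise in (1.2) by $\Pi_\Lambda((\Pi_\Lambda\sigma+\gamma X_1)\,dW)$. Let $\widetilde X\in L^2(0,T;\mathbb L^2)$ and $\sigma\in C^2([0,T];\mathbb L^2)\cap C([0,T];\mathbb H^2)$ be deterministic. The substitution
$$X_1\mapsto X_1+\Pi_\Lambda\sigma/\gamma,\qquad U\mapsto U+\Pi_\Lambda(\sigma_{tt}-\Delta\sigma)/\gamma$$
restores (1.2). By the triangle inequality, $\sqrt J$ changes by an amount bounded uniformly in $\Lambda$ and $U$. So the cost asymptotics of Theorems 3.2 and 5.1 hold with $X_{1,0}+\sigma(0)/\gamma$ in place of $X_{1,0}$, provided this function is nonzero. The target does not enter the leading term.

## 6. Conclusion

When the multiplicative noise is white down to the scale of the discretization, the control problem depends sharply on the dimension. For $d=1$ the cost converges but is unbounded in the horizon. For $d=3$ the controller extinguishes the wave, at a cost proportional to the number of modes. For $d=2$ it does so only until the explicit time (1.3).

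The exact scalar equation (2.10) relies on periodicity and on the spectral truncation. The monotonicity of $q$ relies on the absence of a terminal cost. We have not treated Dirichlet conditions, finite elements or a terminal cost. The blow-up in Theorem 4.3 concerns second moments, and we leave open whether it also holds in probability.

## Appendix A. Technical results

*Proof of Lemma 2.1.* Increasing $s$ in (2.3) lengthens the interval and increases the integrand, so $P'\ge0$. Comparison with the constant weight $q(s)$ gives $P\le\bar P$. The inequalities $r'\ge0$ and $p'\ge0$ read
$$r^2\le2b,\qquad b^2+2\omega^2b\le q.$$
Taking $u=0$ and $\xi=(0,1)^\top$ in (2.3) gives the remaining bound in (2.6).

By (2.2),
$$(p+\omega^2r)'=q-b^2-\omega^2r^2 .\tag{A.1}$$
Since $P'\ge0$, this implies $2\omega|b'|\le p'+\omega^2r'\le q$. If $\omega^4\ge q$, then $r\le\omega$, and so
$$|p-\omega^2r|=|b'+br|\le q/\omega .$$
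We integrate (A.1) over $[s_1,s]$, divide by $\omega^2$, and use $b^2\le q^2/(4\omega^4)$. This gives (2.7). ∎

*Proof of Lemma 2.2.* (a) By scaling and time reversal we may take $I=[0,1]$ and the endpoint $0$. The solution with zero initial data is bounded by $\|u\|_{L^2}$, so it suffices to treat $u=0$. The Gram matrix of $\cos\omega t$ and $\omega^{-1}\sin\omega t$ in $L^2(0,1)$ is positive definite and continuous in $\omega\ge0$. The Gram matrix of $\cos\omega t$ and $\sin\omega t$ tends to $\frac12\mathrm{Id}$ as $\omega\to\infty$. Both claims follow.

(b) For $x=G_\omega(\cdot,t')$ we have $\int_{t'}^T(Qx^2+u^2)=r(T-t')\le\sqrt2\nu_{t'}$. Let $\delta=1/\nu_t$. If $t-t'\ge\delta$, we apply (a) on $[t-\delta,t]$, where $Q\ge\delta^{-4}$. Otherwise Duhamel's formula gives
$$x(t)^2\le2\delta^2+2\delta^3r(T-t')\le C\nu_{t'}\delta^3 .$$

(c) Write $x=e^{-R/2}v$, with $R$ regarded as a function of $t$. Using $2b=r'+r^2$, equation (2.8) becomes
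$$\ddot v+\big(\omega^2+r'+r^2/4\big)v=0,$$
where $r$ and $r'$ are evaluated at $T-t$. Put $\epsilon=\nu_{t'}^2/\omega^2\le1$. Then $r\le\epsilon\omega$ and $r'\ge0$, so
$$\eta:=\frac1\omega\int_{T-t}^{T-t'}\big(r'+r^2/4\big)\le\epsilon\,(1+R/4).$$

Duhamel's formula and Gronwall's inequality give
$$|v(t)|\le e^\eta\big(|v(t')|+|\dot v(t')|/\omega\big).$$
Since $\dot v(t')=\dot x(t')+\frac12r(T-t')x(t')$, the first claim follows.

For $x=G_\omega$, the same argument gives $|\omega v(t)-\sin\omega(t-t')|\le e^\eta-1$. Therefore
$$|\omega G_\omega(t,t')-\sin\omega(t-t')|\le\eta\, e^{\eta-R/2}+R/2\le e\,\epsilon+R/2.\qquad∎$$

*Proof of Lemma 2.3.* Rescale by (2.5) with $a=\nu_0$, and fix $A>0$ and $\epsilon\in(0,1)$. By (2.3), (2.9) and the monotonicity of $q$, the rescaled matrix eventually lies between $P_{\omega/\nu_0}[1-\epsilon](A)$ and $\bar P(\omega/\nu_0,1)$. We let $A\to\infty$ and $\epsilon\to0$, using the locally uniform convergence to (2.4). ∎
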